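\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}_1}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Jrcp}{J^{\mathtt{RCP}}}
\newcommand{\Jccp}{J^{\mathtt{CCP}}}
\newcommand{\Jrob}{J^{\mathtt{rob}}}
\newcommand{\Xrob}{X^{\mathtt{rob}}}

\title{Critical Radii for the Consistency of Wasserstein Distributionally Robust Risk- and Chance-Constrained Optimization}
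\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the radius of a Wasserstein ambiguity set may shrink if the distributionally robust optimal value is to converge almost surely from above. The known consistency theorems require the set to contain the true distribution. For a density on $\R^m$ and $N$ samples, this forces a radius of order at least $N^{-1/m}$. For constraints that are convex in the decision, we show that the critical radius is $s_\alpha\sqrt{2\log\log N/N}$ under a conditional value-at-risk (CVaR) constraint. Under a chance constraint and an isoperimetric condition, it is $\alpha(1-\alpha)k_\alpha\log\log N/N$. The constants depend only on the distribution and the level $\alpha$. The first is optimal for every distribution with a finite second moment. The second is optimal for Gaussian distributions, and in general up to an arbitrarily small change of $\alpha$. We also obtain necessary and sufficient conditions for consistency, and the exact first-order rate for CVaR constraints.
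\end{abstract}

\section{Introduction}

A \emph{chance-constrained program} (CCP) limits the probability that an uncertain constraint is violated. A \emph{risk-constrained program} (RCP) bounds the conditional value-at-risk (CVaR) of the constraint function instead, which preserves convexity~\cite{RU,NS}. When only samples are available, either constraint can be imposed for all distributions in a Wasserstein ball around the empirical distribution~\cite{EK,Xie,CKW}. The radius of the ball determines how conservative the resulting \emph{distributionally robust} program is.

Cherukuri and Hota~\cite[Theorems III.7 and IV.2]{CH} gave conditions under which these programs are consistent: almost surely, the robust optimal value is eventually at least the true one and converges to it, and accumulation points of robust optimizers are optimal. They left the rate of convergence open. They assume that the ball misses the true distribution with summable probability. For a distribution with a density on $\R^m$, the radius must then be at least of order $N^{-1/m}$~\cite{Dudley}.

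Smaller radii are known to suffice at a fixed confidence level. Radii of order $N^{-1/2}$, up to logarithms, appear in~\cite{Gao} and, for risk measures with affine decision rules, in~\cite{WLM}. The results closest to ours are those of Azizian, Iutzeler and Malick~\cite{AIM} and Le and Malick~\cite{LM}. They enclose an empirical worst-case expectation between two population ones with shifted radii. The bounds of~\cite{LM} hold uniformly over decisions. They require a compact sample space, a finite entropy integral and a nondegeneracy condition, and their constants depend on the loss class. For indicator losses, Yang and Gao~\cite{YG} showed that the density near the decision boundary permits radii below $N^{-1/2}$; see also~\cite{SMBN}. Limit laws for robust expected costs are given in~\cite{BS}. Iterated logarithm rates for sample average approximation are given in~\cite{BFW,NWG}. To our knowledge, the smallest radius for the almost sure statement of~\cite{CH} has not been identified.

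In this paper we identify that radius, including its constant, for both classes of programs (Theorems~\ref{th:rcp} and~\ref{th:ccp}). It does not depend on the constraint function or on the number of decision variables. We assume convexity in the decision, but no compactness, Lipschitz, entropy or Vapnik--Chervonenkis (VC) condition. Above the critical radius we compute the limit of the robust values, which characterizes consistency. For CVaR constraints we also compute the rate (Theorem~\ref{th:rate}). Finally, without convexity the order $N^{-1/m}$ cannot be improved (Proposition~\ref{pr:nonconvex}).

\noindent\textbf{Notation:} We write $y_+=\max(y,0)$, $y\wedge z=\min(y,z)$, $[N]=\{1,\dots,N\}$, $\mu g=\int g\,d\mu$ and $F_x=F(x,\cdot)$. We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The letter $K$ denotes absolute constants that may change between occurrences. For $N\ge16$,
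\[
L_N:=\log\log N,\qquad b_N:=\sqrt{2L_N/N}.
\]

\section{Technical Preliminaries}

Throughout, $(\Xi,d)$ is a complete separable metric space and $\Lip$ is the set of $1$-Lipschitz functions on it. The samples $\xi_1,\xi_2,\dots$ are independent, with a law $P$ that has a finite first moment. The empirical distribution of the first $N$ samples is $\Ph_N$. The level $\alpha\in(0,1)$ is fixed.

\subsubsection{CVaR and quantiles}
For a measurable $g:\Xi\to\R$, let
\[
\CVaR^\mu_\alpha(g):=\inf_{t\in\R}\{\alpha^{-1}\mu(g+t)_+-t\}.
\]
If $\mu g_+<\infty$, the function of $t$ is convex and coercive, so the infimum is attained. The quantile function is $q^\mu_g(\beta):=\inf\{y\mid\mu(g\le y)\ge\beta\}$. We omit the superscript when $\mu=P$.

\subsubsection{Wasserstein ambiguity sets}
The distance $W_1(\mu,Q)$ is the least expected value of $d$ over couplings of $\mu$ and $Q$. We let $\cB_\theta(\mu):=\{Q\mid W_1(\mu,Q)\le\theta\}$, where the center $\mu$ always has a finite first moment. Recall that $|\mu g-Qg|\le W_1(\mu,Q)$ for $g\in\Lip$, and that $W_1(\Ph_N,P)\to0$ almost surely. For $\lambda\ge0$, the majorant
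\[
g^\lambda(\xi):=\sup_{\xi'\in\Xi}\{g(\xi')-\lambda d(\xi,\xi')\}
\]
is either $\lambda$-Lipschitz or identically $+\infty$. A class of functions with a common Lipschitz constant has a countable pointwise dense subclass. We therefore treat such classes as countable when taking suprema of empirical means.

\subsubsection{Two constants of the distribution}
Let $\cL_0:=\{f\in\Lip\mid f\ge0,\ P(f>0)\le\alpha\}$ and
\[
s_\alpha:=\sup_{f\in\cL_0}\sqrt{\Var_P f}.
\]
This is a tail version of the spread constant of~\cite{ABS}. It satisfies $s_\alpha^2\le\frac12\E\,d(\xi_1,\xi_2)^2$.

Let $k_\alpha\in[0,\infty]$ be the infimum of all $k$ with the following property: there is a neighborhood of $\alpha$ on which every $q_h$, $h\in\Lip$, is $k$-Lipschitz. This is a local isoperimetric constant. It is finite under Cheeger's inequality, and hence for every log-concave law on $\R^m$~\cite{Bobkov}.

\subsubsection{From tail bounds to almost sure bounds}
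For a random variable $Y$, an integer $N\ge16$ and $\sigma,\zeta>0$, consider the bound
\begin{equation}\label{eq:tail}
\Pr\big(Y>(\sigma\sqrt p+\zeta p)b_N\big)\le2e^{-pL_N}\quad\forall p\ge1.
\end{equation}
By Fatou's lemma, if each $Y_j$ satisfies~\eqref{eq:tail}, then so does $\liminf_jY_j$.

A family of random sequences $\{Y^\iota_N\}_N$, indexed by $\iota$, is called \emph{$\sigma$-tame} if there are $\zeta_N\to0$ such that, for all $\iota$ and $N$, the variable $\max_{N\le N'\le2N}Y^\iota_{N'}$ satisfies~\eqref{eq:tail} with $\zeta=\zeta_N$. Lower limits $\liminf_jY_N^{\iota_j}$ of members of a $\sigma$-tame family again form a $\sigma$-tame family. The next lemma is a form of the classical blocking argument. It is proved in the appendix.

\begin{lemma}[Blocking]\label{le:block}
\emph{(i)} Let $Y_{N'}=\sup_{g\in\cG}\Ph_{N'}g$, where $\cG$ is countable and has an integrable envelope. If $Y_N$ satisfies~\eqref{eq:tail}, then so does $\sup_{N'\ge N}Y_{N'}$, with $\zeta+(\sigma+\zeta)/L_N$ in place of $\zeta$.

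\emph{(ii)} Let $\{Y_N^\iota\}$ be $\sigma$-tame. Let $I_N$ be index sets such that $\bigcup_{N\le N'\le2N}I_{N'}$ has $O((\log N)^i)$ elements. Then, almost surely,
\[
\limsup_N\,b_N^{-1}\max_{\iota\in I_N}Y^\iota_N\le\sigma\sqrt{1+i}.
\]
\end{lemma}

Our indices will be points, or pairs of points, of the grid $\cR:=\{(1+\gamma)^j\mid j\in\mathbb Z\}$ for a small $\gamma>0$. Part (ii) applies with $i=2$ when each coordinate ranges over $[N^{-2},N]$. It applies with $i=0$ when each coordinate stays within a constant factor of $b_N$ or of $b_N^2$.

\section{Distributionally robust risk-constrained programs and their critical radius}\label{sec:rcp}

Let $X\subseteq\R^n$ be closed and convex, $c\in\R^n$, and $F:X\times\Xi\to\R$. Define
\[
\cF(\mu,\theta):=\{x\in X\mid\CVaR^Q_\alpha(F_x)\le0\ \ \forall Q\in\cB_\theta(\mu)\}
\]
and
\begin{equation}\label{eq:values}
J_N(\theta):=\inf_{x\in\cF(\Ph_N,\theta)}c^\top x,\qquad J(r):=\inf_{x\in\cF(P,r)}c^\top x.
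\end{equation}
Thus $J_N(\theta)$ is the value of the distributionally robust RCP (DRRCP), and $\Jrcp:=J(0)$ is the value of the RCP. Both functions are nondecreasing. We put $J(0+):=\lim_{r\downarrow0}J(r)$, and $J(r):=-\infty$ for $r<0$. The set $\Xrob:=\{x\in X\mid F_x\le0\text{ on }\Xi\}$ lies in every $\cF(\mu,\theta)$. We let $\Jrob:=\inf_{x\in\Xrob}c^\top x$.

\begin{assumption}[Conditions on the DRRCP]\label{as:rcp}
The function $F$ is continuous, $F(\cdot,\xi)$ is convex for every $\xi$, and $P$ has a finite second moment.
\end{assumption}

The moment condition is implicit in~\cite{CH}. The radius assumption made there gives $\sum_N\Pr(W_1(\Ph_N,P)>1)<\infty$. By Erd\H{o}s's converse of the Hsu--Robbins theorem~\cite{Erdos}, the distance to a fixed point then has finite variance.

We first express feasibility through $1$-Lipschitz functions. As in~\cite{LM}, we divide by the dual multiplier. We also rescale the decision, so that convexity is retained. For $a=(w,\nu,t)\in\R^{n+2}$ with $\nu>0$ and $w/\nu\in X$, set
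\begin{gather*}
h_a(\xi):=\sup_{\xi'}\{\nu F(w/\nu,\xi')-d(\xi,\xi')\},\\
f_a:=(h_a+t)_+,\qquad\phi_a:=f_a-\alpha t.
\end{gather*}
For a convex $C\subseteq X$, let $\cA(C)$ be the set of $a$ with $w/\nu\in C$ and $h_a$ finite. The perspective of a convex function is convex. Hence $\cA(C)$ is convex and $a\mapsto\phi_a(\xi)$ is convex on it. Each such $\phi_a$ belongs to $\Lip$.

\begin{lemma}[Certificates of feasibility]\label{le:cert}
Let Assumption~\ref{as:rcp} hold and $x\in X$.

\emph{(i)} If $\theta\ge0$ and $\mu\phi_a\le-\theta$ for some $a\in\cA(\{x\})$, then $x\in\cF(\mu,\theta)$. If $\theta>0$, then also $\CVaR^\mu_\alpha(F_x)<0$.

\emph{(ii)} If $\theta>0$ and $x\in\cF(\mu,\theta)\setminus\Xrob$, then such an $a$ exists with $\mu(f_a>0)\le\alpha$.
\end{lemma}

\begin{proof}
Since $h_a\ge\nu F_x$, every $Q$ satisfies
\[
\nu\alpha\CVaR_\alpha^Q(F_x)\le Q\phi_a\le\mu\phi_a+W_1(\mu,Q).
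\]
This gives (i).

For (ii), consider the functions $t\mapsto Q(F_x+t)_+-\alpha t$ with $Q\in\cB_\theta(\mu)$. They are finite, convex and coercive, and each has a nonpositive minimum. The family is closed under convex combinations. By Theorem~\ref{th:convex}(ii), a single $t$ makes all of them nonpositive. Theorem~\ref{th:convex}(i) then gives $\lambda\ge0$ with
\[
\lambda\theta+\mu(F_x^\lambda+t)_+\le\alpha t.
\]
If $\lambda=0$, then $t\ge0$ and $\sup F_x\le(\alpha-1)t\le0$, which is excluded. So $\lambda>0$, and $a=(x,1,t)/\lambda$ satisfies $\mu\phi_a\le-\theta$. Now minimize $\mu\phi_a$ over the last coordinate of $a$. At a minimizer, the left derivative $\mu(f_a>0)-\alpha$ is nonpositive.
\end{proof}

Let $\cL_\eta$ be the set of nonnegative $f\in\Lip$ such that $\mu(f>0)\le\alpha$ for some $\mu\in\cB_\eta(P)$. For $r>0$, define
\begin{align*}
C_r&:=\{x\in X\mid c^\top x<J(r)\},\\
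\cA_r&:=\{a\in\cA(C_r)\mid f_a\in\cL_\eta,\ P\phi_a\le-r+\eta\}.
\end{align*}
By Lemma~\ref{le:cert}(i), $P\phi_a>-r$ on all of $\cA(C_r)$. Thus $\cA_r$ consists of near-minimizers of $P\phi_a$. The next lemma uses this to replace $\phi_a$ by an affine minorant, a device used for empirical risk minimization in~\cite{CLY}.

\begin{lemma}[Fluctuations of certificates]\label{le:fluct}
Let Assumption~\ref{as:rcp} hold and $\sigma>s_\alpha$. There are $\eta>0$ and random variables $R_N\ge0$, with $R_N=o(b_N)$ almost surely, such that both of the following families are $\sigma$-tame:
\begin{align*}
U_N^f&:=(\Ph_N-P)f-R_N,&&f\in\cL_0,\\
Y_N^r&:=\sup_{a\in\cA_r}(-r-\Ph_N\phi_a),&&r>0.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: Envelope and variance.} For $f\in\cL_\eta$ and $\varepsilon>0$,
\begin{equation}\label{eq:Leta}
P\big((f/\varepsilon)\wedge1\big)\le\alpha+\eta/\varepsilon.
\end{equation}
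Let $\eta\le(1-\alpha)/2$. Fix a ball, with center $\xi_0$ and radius $\rho$, of mass greater than $(1+\alpha)/2$. By~\eqref{eq:Leta} with $\varepsilon=1$, it contains a point where $f<1$. Hence $f\le G:=d(\cdot,\xi_0)+\rho+1$, and $PG^2<\infty$.

Suppose $\eta_j\to0$ and $f_j\in\cL_{\eta_j}$. By the Arzel\`a--Ascoli theorem and dominated convergence, a subsequence converges pointwise and in $L^2(P)$. By~\eqref{eq:Leta}, the limit lies in $\cL_0$. If $0\le g_j\le f_j$ and $P(f_j-g_j)\to0$, then also $f_j-g_j\to0$ in $L^2(P)$. We can therefore fix $\eta$ so small that
\begin{equation}\label{eq:var}
0\le g\le f\in\cL_\eta,\ \ P(f-g)\le2\eta\ \Longrightarrow\ \Var_Pg\le\sigma^2.
\end{equation}

\emph{Step 2: Truncation.} We have $\sum_{16\le i\le N}(ib_i)^{-1}\le K/b_N$. Hence, for each $\tau>0$,
\[
\sum_{i\ge16}\frac{P(G-\tau/b_i)_+}{ib_i}\le\frac K\tau PG^2<\infty.
\]
The series remains finite with $\tau=\tau_i$ if $\tau_i\downarrow0$ slowly enough. Put $B_N:=\max_{i\le N}\tau_i/b_i$, which is nondecreasing and $o(1/b_N)$. Kronecker's lemma gives $P(G-B_N)_+=o(b_N)$ and, almost surely, $R_N:=\Ph_N(G-B_N)_+=o(b_N)$.

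For $f\in\cL_0$ and $N\le N'\le2N$,
\[
U^f_{N'}\le(\Ph_{N'}-P)(f\wedge B_{2N}).
\]
At $N'=N$, the right side satisfies~\eqref{eq:tail} with $\zeta=B_{2N}b_N\to0$, by Bernstein's inequality. Lemma~\ref{le:block}(i) shows that the first family is $\sigma$-tame.

\emph{Step 3: Affine minorants.} Fix $N$, $r$ and a nonempty finite set $\cA'\subseteq\cA_r$. Let $\Pi$ be its convex hull, and let $\bar a$ lie in the relative interior of $\Pi$. The compact set $\Pi':=(N\Pi+\bar a)/(N+1)$ also lies in that relative interior. Let $a_0$ minimize $P\phi_a$ over $\Pi'$.

We work in the affine hull of $\Pi$. The optimality condition at $a_0$ and Theorem~\ref{th:convex}(iii) give an integrable selection $S(\xi)$ of subgradients of $a\mapsto\phi_a(\xi)$ at $a_0$, with $(PS)^\top(a-a_0)\ge0$ on $\Pi'$. Put $\psi_a:=\phi_{a_0}+S^\top(a-a_0)$. Then $\psi_a\le\phi_a$ for $a\in\Pi$, and $P\psi_a\ge-r$ for $a\in\Pi'$. Also $P\psi_{\bar a}\le P\phi_{\bar a}\le-r+\eta$. Since $\psi_a$ is affine in $a$,
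\[
P\psi_a\ge-r-\eta/N\qquad\text{for all }a\in\Pi.
\]

For $a=(w,\nu,t)\in\cA'$, let $g_a:=(\psi_a+\alpha t)_+$. Then $0\le g_a\le f_a$ and $Pg_a-\alpha t\ge-r-\eta/N$. In particular $P(f_a-g_a)\le2\eta$, so~\eqref{eq:var} gives $\Var_P(g_a\wedge B_N)\le\Var_Pg_a\le\sigma^2$. Moreover,
\[
-r-\Ph_N\phi_a\le\frac\eta N+P(G-B_N)_++(P-\Ph_N)(g_a\wedge B_N).
\]
The functions $\psi_a+\alpha t$ lie in a vector space of dimension at most $n+3$. Apply Theorem~\ref{th:emp} with $z=pL_N$. It shows that the maximum of the left side over $\cA'$ satisfies~\eqref{eq:tail} with
\[
\zeta=B_Nb_N+\frac{\eta/N+P(G-B_N)_++K\sqrt{nPG^2/N}}{b_N}.
\]
This tends to zero and depends neither on $r$ nor on $\cA'$. Let $\cA'$ increase to a countable set that determines the supremum, and apply Lemma~\ref{le:block}(i). The functions $-r-\phi_a$ have the envelope $G+PG+\eta$.
\end{proof}

The main result of this section follows. Its first part says that, for optimal values, $\Ph_N$ behaves as if it were within distance $s_\alpha b_N$ of $P$.

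\begin{theorem}[Critical radius of the DRRCP]\label{th:rcp}
Let Assumption~\ref{as:rcp} hold.

\emph{(i)} Let $\delta\in(0,1)$. Almost surely, for all sufficiently large $N$ and simultaneously for all $\theta\ge0$,
\[
J(r^-)\le J_N(\theta)\le J(r^+),\quad r^\pm:=(1\pm\delta)\theta\pm(s_\alpha+\delta)b_N.
\]

\emph{(ii)} Almost surely, for all (possibly data-dependent) radii with
\begin{equation}\label{eq:rad-rcp}
\eps_N\to0,\qquad\liminf_N\eps_N/b_N>s_\alpha,
\end{equation}
we have $\Jrcp\le J(0+)\le J_N(\eps_N)$ for all large $N$, and $J_N(\eps_N)\to J(0+)$.

\emph{(iii)} For every such $P$ and every $s\in[0,s_\alpha)$, there is a strictly feasible instance, with $X$ a compact interval and $F$ bounded and Lipschitz, for which almost surely $J_N(sb_N)<\Jrcp$ infinitely often.
\end{theorem}

\begin{proof}
Let $\gamma>0$ be small in terms of $\delta$ and $s_\alpha$. Apply Lemma~\ref{le:fluct} with $\sigma=s_\alpha+\gamma$. Take $N$ so large that $W_1(\Ph_N,P)\le\eta\wedge\delta$. For $\theta\ge1$, part (i) follows from the triangle inequality, so let $\theta<1$.

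\emph{Step 1: Comparison with one radius $r>0$.} We claim that
\begin{equation}\label{eq:low}
\theta>r+(Y_N^r)_+\ \Longrightarrow\ J_N(\theta)\ge J(r).
\end{equation}
Otherwise there is $x\in C_r\cap\cF(\Ph_N,\theta)$. It is not in $\Xrob$, because $\Xrob\subseteq\cF(P,r)$. Lemma~\ref{le:cert}(ii) gives $a$ with $\Ph_N\phi_a\le-\theta$ and $f_a\in\cL_\eta$. Since $P\phi_a\le-\theta+\eta$, we have $a\in\cA_r$. Thus $Y^r_N\ge\theta-r$, a contradiction.

If $J(r)<\Jrob$, take a deterministic minimizing sequence $x_j\in\cF(P,r)\setminus\Xrob$. Let $a_j$ be certificates from Lemma~\ref{le:cert}(ii), and put $U_N^r:=\liminf_jU_N^{f_{a_j}}$. If $J(r)=\Jrob$, put $U_N^r:=0$. The family $\{U_N^r\}$ is $\sigma$-tame, and
\begin{equation}\label{eq:up}
\theta<r-U_N^r-R_N\ \Longrightarrow\ J_N(\theta)\le J(r).
\end{equation}
Indeed, in the first case $\Ph_N\phi_{a_j}\le-\theta$ for infinitely many $j$. In the second case we use $J_N(\theta)\le\Jrob$.

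\emph{Step 2: All radii.} Apply Lemma~\ref{le:block}(ii) with $i=0$ on $\cR\cap[\gamma b_N,2\sigma b_N/\gamma]$, and with $i=2$ on $\cR\cap[N^{-2},N]$. Almost surely, for large $N$ and all $r\in\cR\cap[\gamma b_N,N]$,
\[
\max\{Y_N^r,\ U_N^r+R_N\}\le(s_\alpha+2\gamma)b_N+\gamma r.
\]
If $r^-\ge0$, let $r$ be the smallest grid point that is at least $\max(r^-,\gamma b_N)$. Then
\[
r+(Y_N^r)_+\le(1+\gamma)^2(r^-+\gamma b_N)+(s_\alpha+2\gamma)b_N<\theta.
\]
Next let $r$ be the largest grid point that is at most $r^+$. Then
\[
r-U_N^r-R_N\ge\tfrac{1-\gamma}{1+\gamma}\,r^+-(s_\alpha+2\gamma)b_N>\theta.
\]
Both strict inequalities hold for small $\gamma$, by comparing the coefficients of $\theta$ and of $b_N$. Now~\eqref{eq:low} and~\eqref{eq:up} give (i). Part (ii) follows by using (i) for all rational $\delta$.

\emph{Step 3: Optimality.} By truncation, there is a bounded $f\in\cL_0$ with $\Var_Pf>s^2$. Take $F(x,\xi)=f(\xi)-x$, $c=1$ and $X=[-1,1+\sup f]$. Since $f\ge0$ and $P(f>0)\le\alpha$, we have $\Jrcp=\CVaR^P_\alpha(f)=Pf/\alpha$. The point $(\Ph_Nf+sb_N)/\alpha$ satisfies the robust constraint with radius $sb_N$. By the law of the iterated logarithm~\cite{HW}, it lies in $[0,\Jrcp)$ infinitely often.
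\end{proof}

Consistency and its rate are now questions about the deterministic function $J$. We call the RCP \emph{strictly feasible} if $\CVaR^P_\alpha(F_x)<0$ for some $x\in X$.

\begin{theorem}[Consistency and rate]\label{th:rate}
Let Assumption~\ref{as:rcp} and~\eqref{eq:rad-rcp} hold, and let each $F_x$ have a Lipschitz majorant. Almost surely, the following hold.

\emph{(i)} If the RCP is strictly feasible, then $J_N(\eps_N)\to\Jrcp$. Otherwise $J_N(\eps_N)=\Jrob$ for all large $N$. So the values are consistent if and only if the RCP is strictly feasible or $\Jrob=\Jrcp$. In that case every accumulation point of DRRCP optimizers solves the RCP.

\emph{(ii)} Suppose that the RCP is strictly feasible, that its set $X^*$ of optimizers is nonempty and bounded, and that all $F_x$ are $\bar\lambda$-Lipschitz for some $\bar\lambda>0$. Define
\begin{align*}
\Lambda&:=\inf\Big\{\frac{c^\top x-\Jrcp}{-\alpha\CVaR^P_\alpha(F_x)}\ \Big|\ x\text{ strictly feasible}\Big\},\\
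\kappa&:=\inf\{\lambda\ge0\mid\CVaR^P_\alpha(F_x^\lambda)\le0\text{ for some }x\in X^*\}.
\end{align*}
Then
\[
|J_N(\eps_N)-\Jrcp-\Lambda\kappa\,\eps_N|\le\Lambda\kappa\,s_\alpha b_N+o(\eps_N).
\]
In particular, $(J_N(\eps_N)-\Jrcp)/\eps_N\to\Lambda\kappa$ if $\eps_N/b_N\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: A closedness property.} Suppose $x_j\to x$, $\mu_j\to P$ weakly, and $\mu_j(F_{x_j}+t_j)_+\le\alpha t_j$. Then $t_j\ge0$. If $t_j\to\infty$ along a subsequence, the portmanteau theorem gives $\alpha\ge\liminf\mu_j(F_{x_j}/t_j+1)_+\ge1$, which is false. So $\{t_j\}$ is bounded. The same theorem then shows that $x$ is feasible for the RCP. This proves the claim on accumulation points, and shows that $\cF(P,0)$ is closed.

\emph{Step 2: The limit.} Let $V(x,t,\lambda):=P(F_x^\lambda+t)_+-\alpha t$. This function is convex and, by Fatou's lemma, lower semicontinuous. By Lemma~\ref{le:cert}(i),
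\begin{equation}\label{eq:V}
\lambda>0,\ \ V(x,t,\lambda)\le-\lambda r\ \Longrightarrow\ x\in\cF(P,r).
\end{equation}
Since $F_x$ is continuous and has a Lipschitz majorant, $F_x^\lambda$ is integrable for large $\lambda$ and decreases to $F_x$. So every strictly feasible $x$ lies in $\cF(P,r)$ for some $r>0$. If such points exist, they are dense in $\cF(P,0)$ by convexity, and $J(0+)=\Jrcp$. If none exists, Lemma~\ref{le:cert} gives $\cF(P,r)=\Xrob$ for all $r>0$. Part (i) now follows from Theorem~\ref{th:rcp}(ii) and $J_N\le\Jrob$.

\emph{Step 3: The slope.} By Theorem~\ref{th:rcp}(i), it suffices to prove that $J(r)=\Jrcp+\Lambda\kappa r+o(r)$ as $r\downarrow0$.

Let $\lambda'>\kappa$. Choose $x^*\in X^*$, $t^*$ and $\lambda<\lambda'$ with $V(x^*,t^*,\lambda)\le0$. Let $x$ be strictly feasible, and choose $t$ with $V(x,t,\bar\lambda)=\alpha\CVaR_\alpha^P(F_x)=:-v$. Form the convex combination of the two triples with weight $r\lambda'/v$ on the second. There $V\le-\lambda'r$, and the last coordinate lies in $(0,\lambda']$ for small $r$. By~\eqref{eq:V}, $J(r)-\Jrcp\le r\lambda'(c^\top x-\Jrcp)/v$. Taking the infimum over $x$ and $\lambda'$ gives the upper bound.

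For the lower bound, take $x_r\in\cF(P,r)$ with $c^\top x_r\le J(r)+r^2$. There are $t_r$ and $\lambda_r\in[0,\bar\lambda]$ with $V(x_r,t_r,\lambda_r)\le-\lambda_rr$. If $x_r\in\Xrob$, take $t_r=\lambda_r=0$. Otherwise use Lemma~\ref{le:cert}(ii) and the fact that $F_x^\lambda=F_x$ for $\lambda\ge\bar\lambda$. Hence $\alpha\CVaR^P_\alpha(F_{x_r})\le-\lambda_rr$, and so
\[
c^\top x_r-\Jrcp\ge\Lambda\lambda_rr.
\]
The points $x_r$ stay bounded as $r\downarrow0$, because $\cF(P,0)$ is closed and convex and $X^*$ is nonempty and bounded. By Step 1, the $t_r$ stay bounded too. Every limit point $(x,t,\lambda)$ has $x\in X^*$ and $V(x,t,\lambda)\le0$. Therefore $\liminf\lambda_r\ge\kappa$.
\end{proof}

\begin{remark}[Comparison with~\cite{CH}]
Theorems~\ref{th:rcp}(ii) and~\ref{th:rate}(i) give the three conclusions of~\cite[Theorem III.7]{CH} down to the critical radius. They do not need boundedness of $F$, a uniform Lipschitz constant, or a compact set containing the optimizers.

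The hypothesis in~\cite{CH} that the feasible set has nonempty interior must be read as strict feasibility. To see this, let $P$ be uniform on $\Xi=[0,1]$, $X=[0,1]$, $c=-1$ and $F(x,\xi)=x(\xi-1+\alpha/2)$. All of $X$ is feasible, so $\Jrcp=-1$. No point is strictly feasible, so $J_N(\eps_N)=\Jrob=0$ eventually. \hfill$\bullet$
\end{remark}

\section{Distributionally robust chance-constrained programs and their critical radius}

Let $A_x:=\{\xi\mid F(x,\xi)>0\}$. In this section,
\[
\cF(\mu,\theta):=\{x\in X\mid Q(A_x)\le\alpha\ \ \forall Q\in\cB_\theta(\mu)\}.
\]
We define $J_N$, $J$ and $C_r$ from these sets as in Section~\ref{sec:rcp}. Thus $J_N(\theta)$ is the value of the distributionally robust CCP (DRCCP), and $\Jccp:=J(0)$.

\begin{assumption}[Conditions on the DRCCP]\label{as:ccp}
The function $F$ is continuous, and $\{x\in X\mid F(x,\xi)\le0\}$ is convex for every $\xi$.
\end{assumption}

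This covers joint chance constraints, and it places no bound on the VC dimension of $\{A_x\}$. Let $D_x:=d(\cdot,A_x)$, which is $+\infty$ if $A_x=\emptyset$. For $t>0$ and $\beta\in(0,1)$, put
\[
\ell_{x,t}:=(1-D_x/t)_+,\qquad H_x^\mu(\beta):=\sup_{t>0}t(\beta-\mu\ell_{x,t}).
\]
The set $\{x\mid D_x(\xi)\ge y\}$ is the intersection of the convex sets $\{x\mid F(x,\xi')\le0\}$ over $d(\xi,\xi')<y$. Hence $\ell_{x,t}(\xi)$ is quasiconvex in $x$. It is nondecreasing in $t$. If $A_x\ne\emptyset$, then
\begin{equation}\label{eq:H}
H_x^\mu(\beta)=\sup_{t>0}\{\beta t-\mu(t-D_x)_+\}=\int_0^\beta q^\mu_{D_x}(u)\,du,
\end{equation}
and a positive supremum is attained at $t=q^\mu_{D_x}(\beta)$. Part (i) of the next lemma is the reformulation of~\cite{Xie,CKW}, for a general center.

\begin{lemma}[Margin of a decision]\label{le:margin}
\emph{(i)} For $\theta>0$, we have $x\in\cF(\mu,\theta)$ if and only if $H^\mu_x(\alpha)\ge\theta$.

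\emph{(ii)} Let $k>k_\alpha$ and $\chi:=\sqrt{k/2}$. There are $u_0,r_0>0$ such that, for all $x\in X$,
\[
\sqrt{H^P_x(\beta+u)}\le\sqrt{H^P_x(\beta)}+\chi u
\]
whenever $\alpha-u_0\le\beta\le\beta+u\le\alpha+u_0$ and $H_x^P(\beta)\le r_0$.
\end{lemma}

\begin{proof}
We may assume $A_x\neq\emptyset$.

(i) The suprema of $Q(A_x)$ and of $Q(\cl A_x)$ over $\cB_\theta(\mu)$ agree. To see this, replace $Q$ by $(1-\varepsilon)Q+\varepsilon\mu$, and move each point of $\cl A_x$ by at most $\varepsilon\theta$ into a countable dense subset of $A_x$. By Theorem~\ref{th:convex}(i), the common value is $\min_{\lambda\ge0}\{\lambda\theta+\mu(1-\lambda D_x)_+\}$. It is at most $\alpha$ exactly when $t(\alpha-\mu\ell_{x,t})\ge\theta$ for some $t=1/\lambda$.

(ii) Choose $u_0$ so that all $q_h$, $h\in\Lip$, are $k$-Lipschitz on $[\alpha-2u_0,\alpha+2u_0]$. Let $r_0:=ku_0^2/2$ and $q:=q_{D_x}(\beta)$. By~\eqref{eq:H}, $H_x^P(\beta)\ge\int_0^{u_0}(q-ky)_+dy$. Since $H_x^P(\beta)\le r_0$, this forces $q\le ku_0$, and then $q^2\le2kH_x^P(\beta)$. Substitute this in $H_x^P(\beta+u)\le H_x^P(\beta)+qu+ku^2/2$.
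\end{proof}

Quasiconvex losses need not have useful affine minorants, so the proof of Lemma~\ref{le:fluct} does not apply. The following inequality takes its place. Its leading term is the same as for a single Bernoulli variable.

\begin{lemma}[Empirical minimum of quasiconvex losses]\label{le:helly}
Let $C\subseteq\R^n$ be nonempty and convex. Let $\ell_x(\xi)\in[0,1]$ be quasiconvex in $x\in C$ and measurable in $\xi$, and put $v:=\inf_{x\in C}P\ell_x$. Let $C_0\subseteq C$ be countable, $N\ge3$ and $z\ge1$. With probability at least $1-2e^{-z}$,
\begin{multline*}
v-\inf_{x\in C_0}\Ph_N\ell_x\le\sqrt{\frac{2v(1-v)z}N}\\
+K\sqrt{\frac nN}+K\Big(\frac{z+n\log N}N\Big)^{3/4}.
\end{multline*}
\end{lemma}

The proof is in the appendix. It uses support constraints, as in the scenario approach~\cite{CC,CG}. A union bound over support constraints alone gives an error of order $\sqrt{n\log N/N}$, which exceeds $b_N$. We remove the logarithm by showing that the near-minimizers have polynomial packing numbers. Bounding packing numbers by random sampling is an idea from VC theory; see~\cite{Haussler}.

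\begin{theorem}[Critical radius of the DRCCP]\label{th:ccp}
Let Assumption~\ref{as:ccp} hold. In (i)--(iii), suppose $k_\alpha<\infty$, and put $\tau:=\sqrt{\alpha(1-\alpha)k_\alpha/2}$.

\emph{(i)} For each $\delta\in(0,1)$ there is $\theta_0>0$ such that, almost surely, for all sufficiently large $N$ and all $\theta\in(0,\theta_0]$,
\[
J\big((y^-)^2\big)\le J_N(\theta)\le J\big((y^+)^2\big).
\]
Here $y^\pm:=(1\pm\delta)\sqrt\theta\pm(\tau+\delta)b_N$, and the lower bound is asserted when $y^-\ge0$.

\emph{(ii)} Almost surely, for all (possibly data-dependent) radii with
\[
\eps_N\to0,\qquad\liminf_N\frac{N\eps_N}{\log\log N}>\alpha(1-\alpha)k_\alpha,
\]
we have $\Jccp\le J_N(\eps_N)$ for all large $N$, and
\begin{equation}\label{eq:limit}
J_N(\eps_N)\to\inf\{c^\top x\mid x\in X,\ P(\cl A_x)<\alpha\}.
\end{equation}
So the values are consistent if and only if this infimum equals $\Jccp$. In that case every accumulation point of DRCCP optimizers solves the CCP.

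\emph{(iii)} Let $0<k'<k_\alpha$. There are levels $\alpha'$ arbitrarily close to $\alpha$, and instances at level $\alpha'$ with $n=1$ and $F$ affine in $x$, for which almost surely
\[
J_N\big(\alpha'(1-\alpha')k'L_N/N\big)<\Jccp\quad\text{infinitely often}.
\]
One can take $\alpha'=\alpha$ if $q_h'(\alpha)>k'$ for some $h\in\Lip$.

\emph{(iv)} For any $P$, even if $k_\alpha=\infty$, there is $M=M(P,\alpha)$ such that the conclusions of (ii) hold whenever $Mb_N\le\eps_N\to0$.
\end{theorem}

\begin{proof}
Put $\sigma:=\sqrt{\alpha(1-\alpha)}$. Choose $\gamma\in(0,1/4]$ small and $k>k_\alpha$ close to $k_\alpha$, both in terms of $\delta$ and $k_\alpha$. Take $\chi,u_0,r_0$ from Lemma~\ref{le:margin}. Set $\theta_0:=r_0/9$ and $u_N:=(\sigma+\gamma)b_N/(1-\gamma)$. Note that $\chi u_N/b_N\to\tau$ as $\gamma\downarrow0$ and $k\downarrow k_\alpha$. For $v\in[0,1]$ we have $v(1-v)\le\sigma^2+|v-\alpha|$, and so
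\begin{equation}\label{eq:amgm}
\sqrt{\frac{2v(1-v)z}N}\le\sigma\sqrt{\frac{2z}N}+\gamma|v-\alpha|+\frac z{2\gamma N}.
\end{equation}

\emph{Step 1: Deviations on a grid.} For $r,t>0$ with $C_r\ne\emptyset$, let
\[
v:=\inf_{x\in C_r}P\ell_{x,t},\qquad\widehat v_N:=\inf_{x\in C_r}\Ph_N\ell_{x,t},
\]
and $Y_N^{r,t}:=v-\widehat v_N-\gamma|v-\alpha|$. This family is $\sigma$-tame, by Lemma~\ref{le:helly} with $z=pL_N$, by~\eqref{eq:amgm}, and by Lemma~\ref{le:block}(i). If $u\ge0$ and $Y_N^{r,t}\le(1-\gamma)u$, then
\begin{equation}\label{eq:shift}
\alpha-\widehat v_N\le(1+\gamma)(\alpha+u-v)_+,
\end{equation}
as one checks separately for $v\le\alpha$ and $v>\alpha$.

We apply Lemma~\ref{le:block}(ii), noting that $\sqrt3\sigma<1$. Almost surely, for large $N$, inequality~\eqref{eq:shift} holds with $u=2b_N$ for all $r,t\in\cR\cap[N^{-2},N]$. It holds with $u=u_N$ for the grid points such that $r/b_N^2$ and $t/b_N$ lie in any prescribed compact subset of $(0,\infty)$.

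\emph{Step 2: The lower bound in (i).} Let $r\in\cR\cap[\gamma^2b_N^2,r_0]$ with $C_r\neq\emptyset$. Every $x\in C_r$ has $H_x^P(\alpha)<r$. By Lemma~\ref{le:margin}(ii),
\begin{equation}\label{eq:pop}
t(\alpha+u-v)\le(\sqrt r+\chi u)^2\qquad(t>0,\ 0\le u\le u_0).
\end{equation}
Put $\omega:=(1+\gamma)\sqrt r+\chi u_N$. We claim that $t(\alpha-\widehat v_N)\le(1+\gamma)\omega^2$ for all $t\in\cR\cap[N^{-2},N]$. In the first three cases below we use~\eqref{eq:shift} with $u=2b_N$.
\begin{itemize}
\item[(a)] If $\sqrt r\ge2\chi b_N/\gamma$, then~\eqref{eq:pop} gives $t(\alpha+2b_N-v)\le(1+\gamma)^2r\le\omega^2$.
\item[(b)] If $t\le\gamma^3b_N$, then~\eqref{eq:pop} with $u=0$ gives $t(\alpha+2b_N-v)\le r+2\gamma r\le\omega^2$.
\item[(c)] If $tb_N\ge(\sqrt r+3\chi b_N)^2$, then~\eqref{eq:pop} with $u=3b_N$ gives $t(\alpha+2b_N-v)\le0$.
\item[(d)] Otherwise $r/b_N^2$ and $t/b_N$ lie in a fixed compact subset of $(0,\infty)$. Use~\eqref{eq:shift} and~\eqref{eq:pop} with $u=u_N$.
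\end{itemize}
The largest grid value of $t$ falls under (c). By monotonicity, $\widehat v_N\ge\alpha$ for all larger $t$. Below the smallest grid value, $t\le2N^{-2}\le\omega^2$. Between grid values, monotonicity costs a factor $1+\gamma$. Thus $H_x^{\Ph_N}(\alpha)\le(1+\gamma)^2\omega^2$ on $C_r$. Consequently
\[
\sqrt\theta>(1+\gamma)\omega\ \Longrightarrow\ J_N(\theta)\ge J(r),
\]
and this implication is trivial if $C_r=\emptyset$.

Take for $r$ the smallest grid point that is at least $\max(y^-,\gamma b_N)^2$. Then
\[
(1+\gamma)\omega\le(1+\gamma)^3(y^-+\gamma b_N)+(1+\gamma)\chi u_N<\sqrt\theta,
\]
by the choice of $\gamma$ and $k$. This proves the lower bound.

\emph{Step 3: The upper bound in (i).} Let $r,u\in\cR$ satisfy $r\le r_0$, $u\le u_0$, $\chi u<\sqrt r$ and $J(r)<\infty$. Take a deterministic minimizing sequence $x_j\in\cF(P,r)$. By Lemma~\ref{le:margin}, $H^P_{x_j}(\alpha-u)\ge(\sqrt r-\chi u)^2$. So there are $t_j>0$ with
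\[
t_j(\alpha-u-v_j)\ge(\sqrt r-\chi u)^2,\qquad v_j:=P\ell_{x_j,t_j}.
\]
Define
\[
U_N^{r,u}:=\liminf_j\big[(\Ph_N-P)\ell_{x_j,t_j}-\gamma(\alpha-v_j)\big].
\]
This family is $\sigma$-tame, by Bernstein's inequality,~\eqref{eq:amgm} and Lemma~\ref{le:block}(i). If $U_N^{r,u}<(1-\gamma)u$, then $\alpha-\Ph_N\ell_{x_j,t_j}\ge(1-\gamma)(\alpha-u-v_j)$ for infinitely many $j$. In that case
\begin{equation}\label{eq:upccp}
\theta\le(1-\gamma)(\sqrt r-\chi u)^2\ \Longrightarrow\ J_N(\theta)\le J(r).
\end{equation}

Now let $r$ be the largest grid point that is at most $(y^+)^2$. If $\sqrt r\ge3\chi b_N/\gamma$, take $u\in\cR\cap[2b_N,3b_N]$. Otherwise take $u\in\cR\cap(u_N,(1+\gamma)u_N]$. In both cases
\[
\sqrt r-\chi u\ge\tfrac{1-\gamma}{1+\gamma}\,y^+-(1+\gamma)\chi u_N>\sqrt{\theta/(1-\gamma)},
\]
by the choice of $\gamma$ and $k$. Apply Lemma~\ref{le:block}(ii), with $i=2$ in the first case and $i=0$ in the second. It gives $U_N^{r,u}<(1-\gamma)u$ for all large $N$, uniformly in $\theta$. So~\eqref{eq:upccp} completes the proof of (i).

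\emph{Step 4: Proof of (ii).} The condition on the radii says that $\liminf\sqrt{\eps_N}/b_N>\tau$. By (i), $J_N(\eps_N)$ is eventually at least $J(0+)\ge\Jccp$ and tends to $J(0+)$. As $t\downarrow0$, we have $P\ell_{x,t}\downarrow P(\cl A_x)$. So $H_x^P(\alpha)>0$ exactly when $P(\cl A_x)<\alpha$, which gives~\eqref{eq:limit}.

Suppose that optimizers $x_N$ converge to $x$ along a subsequence. The set $\{F>0\}$ is open in $X\times\Xi$. By the portmanteau theorem, $P(A_x)\le\liminf\Ph_N(A_{x_N})\le\alpha$. So $x$ is feasible, and it is optimal when the values are consistent.

\emph{Step 5: Proof of (iii).} On every small interval around $\alpha$, some $q_h$ is Lipschitz but not $k'$-Lipschitz. It therefore has a derivative $k''>k'$ at some point $\alpha'$ of that interval. Rename $\alpha'$ as $\alpha$, and subtract a constant from $h$ so that $q_h(\alpha)=0$. Then $P(h\le y)=\alpha+y/k''+o(y)$ as $y\to0$.

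Take $F(x,\xi)=-x-h(\xi)$, $X=[-1,1]$ and $c=1$. Then $\Jccp=0$ and $D_x\ge(h+x)_+$. Put $t_N:=k''\sigma b_N$ and $g_N:=(1-h_+/t_N)_+$. The function $g_N-\mathbf 1_{\{h\le0\}}$ takes values in $[0,1]$ and has mean $(\sigma/2+o(1))b_N$. By Bernstein's inequality and the Borel--Cantelli lemma, its empirical mean is almost surely $(\sigma/2+o(1))b_N$ too. By~\cite{HW}, $\Ph_N(h\le0)=\alpha-(\sigma+o(1))b_N$ along a subsequence. Along this subsequence,
\[
t_N(\alpha-\Ph_Ng_N)=(k''+o(1))\,\alpha(1-\alpha)L_N/N.
\]
Since $\ell_{x,t_N}\le g_N+|x|/t_N$ and $k''>k'$, some $x<0$ is feasible for the DRCCP.

\emph{Step 6: Proof of (iv).} Take $\gamma=1/4$, and note that Step 1 does not involve $k_\alpha$. Fix a ball of radius $\rho$ and mass greater than $\max\{1-\alpha/2,(1+\alpha)/2\}$. If $H_x^P(\alpha)\le1$, then $q_{D_x}(\alpha/2)\le2/\alpha$ by~\eqref{eq:H}. So the ball meets $\{D_x\le2/\alpha\}$, and $q_{D_x}((1+\alpha)/2)\le T:=2/\alpha+2\rho$.

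For $r\in\cR\cap[b_N,2b_N]$ we may therefore replace~\eqref{eq:pop} by $t(\alpha+u-v)\le r+Tu$, valid for $0\le u\le(1-\alpha)/2$. Use this with $u=2b_N$, and with $u=3b_N$ at the largest grid value of $t$. As in Step 2, we obtain $H_x^{\Ph_N}(\alpha)<Mb_N$ on $C_r$, where $M:=4(1+T)$. Hence, for large $N$,
\[
J(0+)\le J_N(\eps_N)\le J\big(\eps_N+W_1(\Ph_N,P)\big).
\]
The rest follows as in Step 4.
\end{proof}

Either regularity condition in~\cite[Assumption IV.1]{CH} gives $P(\cl A_x)=P(A_x)$. The closure hypothesis of~\cite[Theorem IV.2]{CH} then makes the limit in~\eqref{eq:limit} equal to $\Jccp$. For convex constraints, the conclusions of that theorem therefore hold with the radii of Theorem~\ref{th:ccp}.

\begin{remark}[Gaussian distributions]
Let $P$ be Gaussian on Euclidean $\R^m$ with covariance $\Sigma$. Let $Z$ be standard normal, with density $\varphi$ and $(1-\alpha)$-quantile $z_\alpha$. By the Gaussian isoperimetric inequality~\cite{Borell}, every $h\in\Lip$ is distributed as a nondecreasing $\|\Sigma\|^{1/2}$-Lipschitz function of $Z$. Every such function of $Z$ arises from the coordinate along a leading eigenvector. Hence
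\[
s_\alpha^2=\|\Sigma\|\Var\big((Z-z_\alpha)_+\big),\qquad k_\alpha=\|\Sigma\|^{1/2}/\varphi(z_\alpha),
\]
and Theorem~\ref{th:ccp}(iii) holds with $\alpha'=\alpha$. For $\Sigma=I$ and $\alpha=0.05$, the two critical radii are about $0.174\sqrt{L_N/N}$ and $0.461L_N/N$, for all $m$ and $n$. \hfill$\bullet$
\end{remark}

Convexity is not assumed in~\cite[Theorem IV.2]{CH}. On the unit cube with $m\ge3$, that theorem applies to a large multiple of $N^{-1/m}$~\cite{FG}. We close by showing that this order is necessary in that generality.

\begin{proposition}[Convexity cannot be dropped]\label{pr:nonconvex}
Let $P$ be uniform on $\Xi=[0,1]^m$. Let $\eps_N>0$ be deterministic, with $\liminf N^{1/m}\eps_N=0$. Take $X=[-1,1]$ and $c=1$. There is a uniformly continuous $F$, with $P(F_x=0)=0$ for all $x$ and $P(A_x)<\alpha$ for $x>0$, such that almost surely $J_N(\eps_N)<\Jccp=0$ infinitely often.
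\end{proposition}

\begin{proof}
Let $\delta_j:=4^{-j}\min(\alpha,1-\alpha)$ and $I_j:=[-2\delta_j,-\delta_j]$. Choose increasing integers $N_j\ge j/\delta_j^2$ such that $\rho_j:=(\delta_j/N_j)^{1/m}/4$ satisfies $\rho_j\le\delta_j$ and $\eps_{N_j}\le\rho_j\delta_j/4$.

On $I_j$, take a continuous curve $x\mapsto(z_i(x))_{i\in[N_j]}$ in $(\R^m)^{N_j}$ whose image contains $\Xi^{N_j}$. Choose it so that, at both endpoints, all $z_i$ are farther than $\rho_j$ from $\Xi$. Put
\[
\psi(x,\xi):=\max_i\big(1-\|\xi-z_i(x)\|^2/\rho_j^2\big)_+\quad(x\in I_j),
\]
and $\psi:=0$ for all other $x$. With $\xi^{(1)}$ the first coordinate of $\xi$, define
\[
F(x,\xi):=\alpha-x-\xi^{(1)}-4|x|\psi(x,\xi).
\]
This function is uniformly continuous. Each $F_x$ consists of finitely many nonconstant polynomial pieces, so its zero set is null. For $x\in I_j$ we have $P(\psi(x,\cdot)>0)\le N_j(2\rho_j)^m<|x|$. Hence $P(A_x)>\alpha$ for all $x<0$. For $x\ge0$ we have $P(A_x)=(\alpha-x)_+$. Thus $\Jccp=0$.

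Let $N=N_j$, and choose $x\in I_j$ with $z_i(x)=\xi_i$ for all $i\in[N]$. If $\xi_i^{(1)}\ge\alpha-\delta_j$, then $F_x\le\delta_j+\rho_j/2-2|x|<0$ within distance $\rho_j/2$ of $\xi_i$. So $\ell_{x,\rho_j/2}(\xi_i)=0$. By Hoeffding's inequality and the Borel--Cantelli lemma, the other samples form a fraction at most $\alpha-\delta_j/2$ for all large $j$. Therefore $H_x^{\Ph_N}(\alpha)\ge\rho_j\delta_j/4\ge\eps_N$, and the point $x<0$ is feasible for the DRCCP.
\end{proof}

\section{Conclusion}

For constraints that are convex in the decision, almost sure convergence from above holds far below the radius at which the ambiguity set contains the true distribution. The thresholds have orders $\sqrt{\log\log N/N}$ for CVaR constraints and $\log\log N/N$ for chance constraints. Their constants are given by a variance problem and an isoperimetric problem. The results are asymptotic: the sample size from which they apply may depend on the instance, and we do not claim that robust optimizers are feasible at finite $N$. For a general distribution, it remains to find the exact chance-constraint constant at those levels where Theorem~\ref{th:ccp}(iii) needs $\alpha'\ne\alpha$.

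\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We use the following published results.

\begin{theorem}[Duality and convex analysis]\label{th:convex}
\emph{(i)}~\cite[Theorem 1]{BM} If $g\ge0$ is upper semicontinuous and $\mu$-integrable and $\theta>0$, then
\[
\sup_{Q\in\cB_\theta(\mu)}Qg=\min_{\lambda\ge0}\{\lambda\theta+\mu g^\lambda\}.
\]

\emph{(ii)}~\cite[Theorem 21.3]{Rock} Consider any family of finite, coercive convex functions on $\R$. Either all of them are nonpositive at a common point, or some finite convex combination of them has a positive infimum.

\emph{(iii)}~\cite{RW} Let $\phi_a(\xi)$ be convex in $a$ on an open convex subset of a Euclidean space, and $P$-integrable for each $a$. Every subgradient of $a\mapsto P\phi_a$ at $a_0$ is the mean of an integrable selection of subgradients of $a\mapsto\phi_a(\xi)$ at $a_0$.
\end{theorem}

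\begin{theorem}[Suprema of empirical processes]\label{th:emp}
Let $\cG$ be a countable class of $[0,B]$-valued functions with variances at most $\sigma^2$. Let $Z:=\sup_{g\in\cG}(P-\Ph_N)g$.

\emph{(i)}~\cite{Bousquet} For $z>0$, with probability at least $1-e^{-z}$,
\[
Z\le2\E Z+\sigma\sqrt{2z/N}+2Bz/N.
\]
For a single function this is a form of Bernstein's inequality.

\emph{(ii)}~\cite[Sections 2.6 and 2.14.1]{VW} Suppose that $\cG$ has envelope $G$. Suppose also that its members are compositions of one monotone function with members of a $k$-dimensional vector space of functions. Then $\E Z\le K\sqrt{kPG^2/N}$.
\end{theorem}

\noindent\textbf{Proof of Lemma~\ref{le:block}:}
(i) The function $y(p):=(\sigma\sqrt p+\zeta p)b_N$ has slope at most $w:=(\sigma+\zeta)b_N$ on $[1,\infty)$. So $\Pr(Y_N>y(p)+u)\le2e^{-(p+u/w)L_N}$ for $u\ge0$. Integrating gives
\[
\E(Y_N-y(p))_+\le2e^{-pL_N}w/L_N.
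\]
Sample means are reverse martingales, so $(Y_{N'}-y(p))_+$ is a reverse submartingale. By Doob's inequality,
\[
\Pr\Big(\sup_{N'\ge N}Y_{N'}>y(p)+w/L_N\Big)\le2e^{-pL_N}.
\]

(ii) Let $N_j:=\lceil\exp(j/\log j)\rceil$ and $p>1+i$. Then $\sum_j(\log N_j)^{i-p}<\infty$. Apply a union bound and the Borel--Cantelli lemma. Almost surely, for large $j$, we have $Y_N^\iota\le(\sigma\sqrt p+\zeta_{N_j}p)b_{N_j}$ for all $N\in[N_j,2N_j]$ and $\iota\in I_N$. Since $N_{j+1}/N_j\to1$, the upper limit is at most $\sigma\sqrt p$. Now let $p\downarrow1+i$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{le:helly}:}
By monotone approximation, we may assume that $C_0$ is finite. Put $\eta:=5\sqrt{(z+n\log N)/N}$. We may assume $\eta\le1$, since otherwise the bound is trivial.

\emph{Step 1: Base points.} Let $S(\xi,\beta)$ be the convex hull of $\{x\in C_0\mid\ell_x(\xi)\le\beta\}$. By quasiconvexity, $\ell_y(\xi)\le\beta$ for all $y\in S(\xi,\beta)$. If a nonempty family of such sets has a common point, call the point of least Euclidean norm in the intersection its \emph{base point}. The set $T\subseteq C$ of all possible base points is finite.

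Every family with base point $y$ has a subfamily of at most $n$ sets with the same base point. For $y\ne0$, apply Helly's theorem to the family together with the open ball of radius $\|y\|$ about the origin. For $y=0$, any one member suffices.

\emph{Step 2: Packing near-minimizers.} Let $4\eta\le\varepsilon\le1$. Suppose that $x_1,\dots,x_k\in C$ satisfy $P\ell_{x_j}\le v+\eta$, and $P|\ell_{x_i}-\ell_{x_j}|>\varepsilon$ for $i\ne j$. We claim that
\begin{equation}\label{eq:pack}
\log k\le Kn\log(e/\varepsilon).
\end{equation}
Use Step 1 with $\{x_1,\dots,x_k\}$ in place of $C_0$. Let $q:=\lceil32/\varepsilon\rceil$, and draw $M:=nq$ independent points $\xi_i'$ from $P$. Let $y_j$ be the base point of the sets
\[
S\big(\xi'_i,\lceil q\ell_{x_j}(\xi'_i)\rceil/q\big),\qquad i\in[M],
\]
all of which contain $x_j$.

Among $M+1$ such sets, at most $n$ fail to contain the base point of the others. Indeed, each such set must belong to the subfamily given by Step 1. By exchangeability, the set built from a fresh sample misses $y_j$ with probability at most $n/(M+1)<1/q$. Therefore $\E\,P(\ell_{y_j}-\ell_{x_j})_+\le2/q$.

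By Markov's inequality, some realization has $P(\ell_{y_j}-\ell_{x_j})_+\le4/q$ for at least half of the indices $j$. Since $P\ell_{y_j}\ge v$, these indices satisfy
\[
P|\ell_{y_j}-\ell_{x_j}|=2P(\ell_{y_j}-\ell_{x_j})_++P\ell_{x_j}-P\ell_{y_j}\le\tfrac8q+\eta\le\tfrac\varepsilon2.
\]
Their points $y_j$ are thus distinct. Each is determined by at most $n$ of $M(q+1)$ sets. Hence $k/2\le(eq(q+1))^n$, which proves~\eqref{eq:pack}.

\emph{Step 3: Chaining.} We measure distances by $P|\ell_y-\ell_{y'}|$. Let $T^*:=\{y\in T\mid P\ell_y\le v+\eta\}$. Let $T'$ be a maximal subset of $T^*$ with pairwise distances greater than $4\eta$, and put $Z:=\max_{y\in T'}(P-\Ph_N)\ell_y$. If $T^*$ is empty, this step is not needed.

Let $T_j$ be a maximal subset of $T'$ with pairwise distances greater than $2^{-j}$. Then $T_0$ is a single point, and $T_{j_0}=T'$ for the first $j_0\ge0$ with $2^{-j_0}\le4\eta$. By~\eqref{eq:pack}, $\log|T_j|\le Knj$ for $1\le j\le j_0$. Link each point of $T_j$ to a nearest point of $T_{j-1}$. The difference of the two losses is bounded by $1$ and has second moment at most $2^{1-j}$. Bernstein's inequality for finite maxima~\cite[Lemma 2.2.10]{VW} gives
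\[
\E Z\le K\sum_{j=1}^{j_0}\Big(\sqrt{\frac{2^{-j}nj}N}+\frac{nj}N\Big)\le K\sqrt{\frac nN}.
\]
The last inequality uses $\eta\ge\sqrt{n/N}$ to bound $j_0$.

On $T^*$ the variances are at most $v(1-v)+\eta$. By Theorem~\ref{th:emp}(i), with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:Z}
Z\le\sqrt{2v(1-v)z/N}+K\sqrt{n/N}+K\eta^{3/2}.
\end{equation}

\emph{Step 4: Compression.} A \emph{candidate} is the base point of $n$ sets $S(\xi_i,\beta)$, not necessarily distinct, with $i\in[N]$ and $\beta\in\{0,1/N,\dots,1\}$. There are at most $N^{3n}$ choices of indices and levels. Fix one choice and condition on the samples it uses, so that the candidate $y$, if it exists, is fixed. Replacing these samples by fresh copies changes the empirical mean of any $[-1,1]$-valued function by at most $2n/N$.

Put $z':=z+3n\log N$, so that $z'\le3N\eta^2/25$. With conditional probability at least $1-e^{-z'}$, the relevant one of the following statements holds.
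\begin{itemize}
\item If $y\notin T^*$, Hoeffding's inequality gives
\[
\Ph_N\ell_y\ge v+\eta-\sqrt{z'/(2N)}-2n/N\ge v.
\]
\item If $y\in T^*$, take $y'\in T'$ within distance $4\eta$ of $y$. Bernstein's inequality gives $(P-\Ph_N)(\ell_y-\ell_{y'})\le K\eta^{3/2}$. Hence $v-\Ph_N\ell_y\le Z+K\eta^{3/2}$.
\end{itemize}
By a union bound, these statements hold for all candidates with probability at least $1-e^{-z}$.

Finally, let $x\in C_0$. By Step 1, the base point $y$ of the sets $S(\xi_i,\lceil N\ell_x(\xi_i)\rceil/N)$, $i\in[N]$, is a candidate. It satisfies $\Ph_N\ell_y\le\Ph_N\ell_x+1/N$. Together with~\eqref{eq:Z}, this proves the lemma. \hfill$\blacksquare$

\end{document}
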